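# A necessary and sufficient mixing rate for the second-order gain of smoothed sample quantiles at almost every level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_n\}$ be a stationary, absolutely regular sequence with mixing coefficients $\beta(m)$, whose marginal distribution has a positive $C^1$ density and a finite sixth moment. We compare the mean squared errors of the smoothed and the ordinary sample quantile, for a bounded, compactly supported second-order kernel and bandwidths of order $n^{-1/3}$. If $\sum m\beta(m)^{5/3}<\infty$, then at almost every level their difference has the same expansion as for independent data, except that the variance gain is multiplied by the expected multiplicity of an observed value. No smoothness of the joint distributions is assumed. The condition cannot be weakened: for every nonincreasing rate for which the series diverges, there is a sequence mixing at least at that rate such that, at almost every level, smoothing increases the mean squared error for infinitely many $n$.

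*AMS classification:* Primary 62G20; secondary 62G30; 60G10

*Keywords:* Smoothed sample quantiles; Deficiency; Absolute regularity; φ-mixing

## 1. Introduction

Let $\{X_n, n\in\mathbb Z\}$ be a strictly stationary sequence with d.f. $F$ and density $f$. Its coefficient of absolute regularity $\beta(m)$ is the total variation distance (supremum over events) between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge m}$ and the product of their laws. It is bounded by the φ-mixing coefficient $\varphi(m)$.

Write $F_n$ for the empirical d.f. of $X_1,\dots,X_n$. Given a kernel $k$ with d.f. $K$ and a bandwidth $a_n$, put

$$\widehat F_n(x)=n^{-1}\sum_{i=1}^nK((x-X_i)/a_n).$$

The left-continuous inverses of $F$, $F_n$ and $\widehat F_n$ at $p\in(0,1)$ are denoted by $\xi_p$, $\xi_{np}$ and $\hat\xi_{np}$. We study

$$\Delta_n(p)=\mathbb E(\hat\xi_{np}-\xi_p)^2-\mathbb E(\xi_{np}-\xi_p)^2. \tag{1.1}$$

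The estimator $\hat\xi_{np}$ goes back to Nadaraya (1964). For independent data, suitable bandwidths of order $n^{-1/3}$ make $\Delta_n(p)$ negative and of order $n^{-4/3}$ (Azzalini, 1981). Related deficiency results are due to Falk (1983, 1984).

Degenhardt, Puri, Sun and van Zuijlen (1996) cite the gain in the independent case as the reason for smoothing. They characterize the asymptotic normality of $\hat\xi_{np}$ when

$$\sum m^2\varphi(m)^{1/2}<\infty, \tag{1.2}$$

with no condition on the laws of the pairs $(X_0,X_j)$. The limit law is the same for both estimators, so it does not tell us whether the gain survives in that generality. Sun and Zhu (2021) study almost sure approximations for smoothed quantiles of mixing sequences. The result closest to ours is that of Chen and Tang (2005), who expand the mean squared error of $\hat\xi_{np}$ at a given level under geometric strong mixing. They require the d.f.'s of the pairs to have uniformly bounded second derivatives near $(\xi_p,\xi_p)$. This excludes, for instance, Metropolis chains and moving maxima.

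In this paper we show that, at almost every level, no assumption on the pairs is needed, and that dependence affects the gain only through exact ties. We also find the exact rate of absolute regularity under which this is true. The critical exponent is $6/5$, although summable coefficients suffice for the central limit theorem. Section 2 contains the statements and Section 3 the proofs.

## 2. Results

We use the following conditions.

(A) (i) $F$ is continuous and has a positive, continuously differentiable density $f$ on the interval $\{x:0<F(x)<1\}$. Moreover $\mathbb E|X_0|^6<\infty$.

(ii) $k$ is a bounded probability density vanishing outside $[-1,1]$, and $\int tk(t)\,dt=0$.

(B) The sequence $n^{1/3}a_n$ is bounded away from $0$ and $\infty$.

Put $k_2=\int t^2k(t)\,dt$ and $\psi=\int K(t)(1-K(t))\,dt>0$. With fixed regular conditional distributions, define

$$\theta(x)=\sum_{j\in\mathbb Z}\mathbb P(X_j=x\mid X_0=x),\qquad \sigma^2(x)=\sum_{j\in\mathbb Z}\operatorname{Cov}(\mathbf 1\{X_0\le x\},\mathbf 1\{X_j\le x\}).$$

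Thus $\theta(x)\ge1$ is the expected number of occurrences of the value $x$, given that it occurs at time $0$.

**Theorem 2.1.** *Suppose that* (A) *holds and that*

$$\sum_{m=1}^\infty m\,\beta(m)^{5/3}<\infty. \tag{2.1}$$

*Then for almost every $p\in(0,1)$ we have $\theta(\xi_p)<\infty$ and, for all bandwidths satisfying* (B),

$$\Delta_n(p)=-\frac{a_n\psi\,\theta(\xi_p)}{nf(\xi_p)}+\frac{a_n^4k_2^2f'(\xi_p)^2}{4f(\xi_p)^2}+o(n^{-4/3}). \tag{2.2}$$

The converse holds in a strong form.

**Theorem 2.2.** *Let $k$ satisfy* (A)(ii) *and let $\{a_n\}$ satisfy* (B). *Let $r(m)$ be positive and nonincreasing, with $\sum m\,r(m)^{5/3}=\infty$. Then there is a stationary sequence satisfying* (A)(i), *without ties, with $\beta(m)\le r(m)$ and $\beta(m)=o(m^{-6/5})$, such that*

$$\limsup_{n\to\infty}n^{4/3}\Delta_n(p)=+\infty\quad\text{for almost every }p\in(0,1). \tag{2.3}$$

In the setting of Degenhardt et al. the gain can be expressed as a number of observations. Let $i(n)$ be the least $m$ with $\mathbb E(\xi_{mp}-\xi_p)^2\le\mathbb E(\hat\xi_{np}-\xi_p)^2$.

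**Corollary 2.3.** *Suppose that* (A) *and* (1.2) *hold. Then for almost every $p$ we have $\sigma(\xi_p)>0$ and, under* (B),

$$i(n)-n=\frac{na_n\psi\,\theta(\xi_p)f(\xi_p)-\frac14n^2a_n^4k_2^2f'(\xi_p)^2}{\sigma^2(\xi_p)}+o(n^{2/3}).$$

**Remark.** (a) The rate $\beta(m)=O(m^{-\gamma})$ guarantees (2.2) almost everywhere iff $\gamma>6/5$. The rate $O(m^{-6/5}(\log m)^{-\gamma})$ does so iff $\gamma>3/5$.

(b) If $f'(\xi_p)\neq0$, the leading terms of (2.2) are minimized by $a_n^3=\psi\theta f/(nk_2^2f'^2)$, evaluated at $\xi_p$. The resulting gain is $\theta(\xi_p)^{4/3}$ times that for independent data. For example, if $X_i$ is the larger of the $i$th and $(i+1)$th terms of an i.i.d. uniform sequence, then $\theta(x)=1+x$.

(c) Lemma 3.2 below applies to the sequence in Theorem 2.2. For that sequence $\widehat F_n$ therefore keeps its usual advantage over $F_n$ at almost every point, and the advantage is lost in the inversion.

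(d) The exponent has an informal explanation. An atypical stretch of $\lambda$ observations moves the sample quantile by about $\lambda/n$. As $n$ varies, the displaced quantile sweeps an interval of that length, which holds about $\lambda^2/n$ points of the stretch. If these points form a cluster, they can separate the two estimators by a whole bandwidth once $\lambda^2/n\approx na_n$, that is, once $\lambda\approx n^{5/6}$. The effect on $\Delta_n$ is then about $a_n\beta(n^{5/6})$, against a gain of order $a_n/n$.

## 3. Proofs

In Lemmas 3.1–3.6 we assume (A), (B) and only

$$\beta(m)=o(m^{-6/5}), \tag{3.1}$$

which follows from (2.1) by monotonicity. Only upper bounds on $\beta$ matter, so we replace $\beta(m)$ by $\max(\beta(m),m^{-6})$. We write $\beta(x)=\beta(\lfloor x\rfloor)$, $a=a_n$, $\varepsilon=1/1000$, and $\|\cdot\|$ for the supremum norm. Inequalities are meant for large sample sizes.

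We use the following coupling theorem of Goldstein (1979) and Berbee (1979); see also Rio (2017, Chapter 5). Let $Y_0,Y_1,\dots$ take values in Polish spaces. On an enlarged probability space there is a copy $(Y_j^*)$ of this sequence, independent of $Y_0$, such that for every $m\ge1$ the probability that $Y_j\ne Y_j^*$ for some $j\ge m$ equals the coefficient of absolute regularity between $Y_0$ and $(Y_j)_{j\ge m}$. The case of two variables is Berbee's lemma.

The coefficient between $X_0$ and $(X_j)_{|j|\ge m}$ is at most $3\beta(m)$, as one sees by comparison with the product of the laws of the past, $X_0$ and the future. Take $Y_j=(X_{-j},X_j)$. We obtain a copy $X^*$ of the whole sequence, independent of $X_0$, and an integer variable $T\ge1$, with

$$X_j^*=X_j\ \text{ for }|j|\ge T,\qquad \mathbb P(T>m)\le3\beta(m).$$

In particular $\mathbb ET^{7/6}<\infty$. We record three consequences.

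First, let $S=\text{const}-\sum_{i\le n}g(X_i)$ with $0\le g\le1$. Coupling around time $i$ gives a copy $S^{(i)}$ of $S$, independent of $X_i$, with $|S-S^{(i)}|\le2T_i$, where $(X_i,T_i)$ is distributed as $(X_0,T)$. Hence, for bounded measurable $\Phi$,

$$\mathbb E\sum_{i\le n}\Big[\Phi(X_i,S)-\int\Phi(x,S)\,dF(x)\Big]=\sum_{i\le n}\mathbb E\big[\Phi(X_i,S)-\Phi(X_i,S^{(i)})\big]. \tag{3.2}$$

Identities of this kind are familiar from Stein's method. Note that $T_i$ need not be independent of $S^{(i)}$.

Second, for $\|d\|\le1$ and bounded $g$ we have bounds of the type used by Viennet (1997):

$$|\operatorname{Cov}(d(X_0),g(X_j))|\le2\|g\|\,\mathbb E[|d(X_0)|;T>|j|],\qquad \operatorname{Var}\sum_{i\le n}d(X_i)\le4n\,\mathbb E[T|d(X_0)|]. \tag{3.3}$$

Third, let $g_y$, $y_0\le y\le y_1$, be $[0,1]$-valued functions, nondecreasing in $y$, with $\mathbb Eg_y(X_0)$ continuous. Let $Y(y)$ be the centred sum of $g_y(X_i)$ over at most $n$ consecutive indices. Then

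$$\mathbb E\sup_{y,y'}|Y(y)-Y(y')|^2\le C\big(1+n\log^2n\;\mathbb E[T(g_{y_1}-g_{y_0})(X_0)]\big). \tag{3.4}$$

This is the Rademacher–Menshov argument. Split the range into $2^L\in[n,2n)$ pieces with equal increments of $\mathbb Eg_y(X_0)$. By monotonicity, restricting $y$ to the grid costs at most $1$. The increment from $y_0$ to a grid point is a sum of dyadic increments, at most one from each level. At each level the variance bounds (3.3) add up to $4n\mathbb E[T(g_{y_1}-g_{y_0})(X_0)]$. Now apply the Cauchy–Schwarz inequality. The same proof covers sums over independent copies of blocks of total length at most $n$.

Let $\mu_n$ be the signed measure $\sum_{i\le n}(\delta_{F(X_i)}-\mathrm{Leb})$ on $[0,1]$. With $I$ ranging over intervals, put

$$\|\mu\|_J=\sum_{l=1}^J\ \sup_{I\subset((l-1)/J,\,l/J]}|\mu(I)|,\qquad V_J=\max_{n\le N}\|\mu_n\|_J.$$

The first lemma is an inequality of Fuk–Nagaev type for these norms.

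**Lemma 3.1.** *There is an absolute constant $c\in(0,1/4]$ such that, for $1\le J\le N$ and $x\ge(NJ)^{1/2}N^{\varepsilon/2}$,*

$$\mathbb E[V_J;V_J>x/4]\le CN\beta(cx).$$

**Proof.** Since $V_J\le2N$, we may assume $x\le8N$. Put $L=20/\varepsilon$, $c=1/(8(6L+2))$ and $t=cx$. Cut the sample into blocks of length $\lfloor t\rfloor$. By Berbee's lemma, replace the odd blocks by independent copies, and do the same for the even blocks. The expected number of changed observations is at most $N\beta(t)$, and each changes $V_J$ by at most $2$.

Within one parity class, the block measures are independent, centred and of norm at most $2t$. By (3.4) and Cauchy–Schwarz, any sum of them has expected norm at most $C(NJ)^{1/2}\log N$. By Doob's inequality, the partial sums started at any given block ever exceed $t$ in norm with probability at most $CN^{-\varepsilon/2}\log N$. Restart after each exceedance, as in the Hoffmann-Jørgensen inequality. The partial sums then exceed $3Lt$ with probability $O(N^{-9})$.

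Adding both classes and one incomplete block gives the level $(6L+2)t=x/8$. Therefore $\mathbb E(V_J-x/8)_+\le2N\beta(t)+O(N^{-8})$, which implies the assertion. □

Call a point $\xi$ with $0<F(\xi)<1$ *regular* if the following three conditions hold.

(R1) There is a $C$ with $\mathbb E[T^{7/6};|X_0-\xi|\le h]\le Ch$ for all $h>0$.

(R2) For all $j$ and $m$, $\xi$ is a Lebesgue point of the conditional probabilities, given $X_0=x$, of $\{X_j=x\}$, $\{X_j<x\}$ and $\{0<|X_j-x|\le1/m\}$.

(R3) $\sigma(\xi)>0$.

Conditions (R1) and (R2) hold almost everywhere by Lebesgue's theorem. Suppose that (R1) holds and $\sigma(\xi)=0$. Then $\sigma^2(x)$ equals the long-run variance of $\mathbf 1_I(X_i)$, where $I$ is the interval between $\xi$ and $x$. With $u=\mathbb P(X_0\in I)$, (3.3) shows that this is at least $u-(2m+1)u^2-Cum^{-1/6}$ for every $m$. It is therefore positive for $x\neq\xi$ near $\xi$. So such points $\xi$ are isolated zeros of $\sigma$, and there are at most countably many. Hence $\xi_p$ is regular for almost every $p$.

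From now on write $\xi=\xi_p$, and put

$$S_0=n(p-F_n(\xi)),\qquad S_1=n(p-\widehat F_n(\xi)).$$

Then $S_1-S_0=\sum_{i\le n}e(X_i)$, where $e(x)=\mathbf 1\{x\le\xi\}-K((\xi-x)/a)$ satisfies $|e(x)|\le\mathbf 1\{|x-\xi|\le a\}$.

**Lemma 3.2.** *If $\xi$ is regular, then $\theta(\xi)<\infty$ and*

$$\mathbb ES_1^2-\mathbb ES_0^2=-na\psi\,\theta(\xi)f(\xi)+\tfrac14n^2a^4k_2^2f'(\xi)^2+o(n^{2/3}).$$

**Proof.** By Taylor's formula, $(\mathbb ES_1)^2$ accounts for the second term. Put $e^+(x)=\mathbf 1\{x\le\xi\}+K((\xi-x)/a)$. Then

$$\operatorname{Var}S_1-\operatorname{Var}S_0=-\sum_{|j|<n}(n-|j|)\operatorname{Cov}(e(X_0),e^+(X_j)).$$

By (3.3) and (R1), the $j$th covariance is bounded by $Ca(1+|j|)^{-7/6}$. Also $\mathbb Ee(X_0)=O(a^2)$. By dominated convergence it suffices to prove that, for fixed $j$,

$$a^{-1}\mathbb E\,e(X_0)e^+(X_j)\to\psi f(\xi)\,\mathbb P(X_j=\xi\mid X_0=\xi).$$

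We have $\int e\,dx=0$ and $\int ee^+dx=a\psi$. By (R2), the event $\{X_j=X_0\}$ contributes the stated limit.

If $e(X_0)\ne0$ and $|X_j-X_0|>2a$, then $e^+(X_j)=2\cdot\mathbf 1\{X_j<X_0\}$. Hence the event $\{X_j\neq X_0\}$ contributes

$$2a^{-1}\mathbb E[e(X_0);X_j<X_0]+O\big(a^{-1}\mathbb P(|X_0-\xi|\le a,\ 0<|X_j-X_0|\le2a)\big).$$

The first term tends to $0$ by (R2). The upper limit of the second is at most $C\,\mathbb P(0<|X_j-\xi|\le1/m\mid X_0=\xi)$ for every $m$, and so it is $0$. □

We now turn to the inversion. Fix an integer $b\ge3$, and consider only $p\in[1/b,1-1/b]$ and $n^{1/3}a\in[1/b,b]$. Let $N$ be the power of $2$ with $N/2<n\le N$. Put

$$q=n^{1/7},\qquad \ell=n^{0.32},\qquad s=n^{1/2+\varepsilon},$$

and let $\lambda=\lambda_N\in[N^{4/5},N^{5/6}]$ be a truncation level, to be chosen later. For $|y|\le4\lambda$ put $x_y=F^{-1}(p+y/n)$.

The two estimators are treated together. Let $(\tilde\xi,S,g_y(x))$ stand for either

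$$(\xi_{np},\ S_0,\ \mathbf 1\{x\le x_y\})\qquad\text{or}\qquad(\hat\xi_{np},\ S_1,\ K((x_y-x)/a)).$$

Define $Z=n(F(\tilde\xi)-p)$ and $D(y)=\sum_{i\le n}(g_y-g_0)(X_i)-y$. Then

$$Z>y\iff y+D(y)<S. \tag{3.5}$$

By (A) and (3.3), uniformly in $p$ and $y$,

$$\frac{d}{dy}\mathbb ED(y)=o(a),\qquad |S-D(y)|\le V_1+Cn^{1/3},\qquad \mathbb ES^2\le Cn. \tag{3.6}$$

For the second bound, note that $D(y)-S$ is $n(F_n-F)(x_y)$ or $n(\widehat F_n-F)(x_y)$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put

$$\rho(y)=n^2(x_y-\xi)^2\chi(y/\lambda),\qquad \rho_0(y)=n^2(x_y-\xi)^2\chi(y/s),\qquad \rho_1=\rho-\rho_0,$$

extended by zero. The second derivative of $n^2(x_y-\xi)^2$ is $2f(\xi)^{-2}+O(|y|/n)$. So all three functions have first derivative $O(|y|)$ and second derivative $O(1)$.

**Lemma 3.3.** *Let $\xi$ be regular, and let $S'$ be the sum of $g_0(X_i)$ over at least $n/3$ consecutive indices. Then for $h\ge\ell$,*

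$$\sup_x\mathbb P(|S'-x|\le h)\le Chn^{-1/2}\log^2n.$$

**Proof.** It suffices to take $h=\ell$. Let $n^{-1/2}\log^2n\le|t|\le1/\ell$. Form $L=\lceil\log^2n\rceil$ blocks of length $\lceil t^{-2}\rceil$, each followed by a gap of length $m=\lceil\ell^{2/3}\rceil$. The remaining indices form one last block.

In $\mathbb Ee^{itS'}$, replace the gap sums by their means and then factorize over the blocks. The error is at most $CL(|t|m^{1/2}+\beta(m))\le CL\ell^{-2/3}$.

Bounded stationary sequences with summable strong mixing coefficients satisfy the central limit theorem (Ibragimov, 1962). Hence the moduli of the first $L$ factors tend to $e^{-\sigma^2(\xi)/2}<1$, uniformly in $t$. This also holds in the smoothed case, because by (3.3) and (R1) smoothing changes a block sum by a variable of variance $O(at^{-2})$.

Thus $|\mathbb Ee^{itS'}|\le CL\ell^{-2/3}$ in this range of $t$. Esseen's concentration inequality bounds the probability in question by

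$$C\ell\int_{|t|\le1/\ell}|\mathbb Ee^{itS'}|\,dt\le C(\ell n^{-1/2}+\ell^{-2/3})\log^2n.$$

Finally, $\ell^{-2/3}\le\ell n^{-1/2}$. □

The typical size of $Z^2-S^2$ is $n^{3/4}$ for the ordinary quantile. The next lemma provides the cancellation needed to get below $n^{2/3}$.

**Lemma 3.4.** *If $\xi$ is regular, then $\mathbb E\rho_0(Z)-\mathbb E\rho_0(S)=o(n^{2/3})$.*

**Proof.** Put $W=g_{5s}-g_{-5s}$. In the smoothed case, $W(x)\le Cs(na)^{-1}\mathbf 1\{|x-\xi|\le2a\}$. In both cases (R1), (3.4) and (3.6) give

$$n\,\mathbb E[T^{7/6}W(X_0)]\le Cs,\qquad \mathbb ED_*^2\le Cs\log^2n,\quad\text{where } D_*=\sup_{|y|\le5s}|D(y)|. \tag{3.7}$$

Define $\bar D(y)=\ell^{-1}\int_0^\ell D(y+v)\,dv$ and

$$\Omega(h)=\mathbf 1\{|S|\le2s\}\sup\{|D(y)-D(S)|:|y-S|\le h,\ |y|\le5s\}.$$

We claim that

$$|\rho_0(Z)-\rho_0(S)+\rho_0'(S)\bar D(S)|\le CD_*^2+Cs\,\Omega(\ell+D_*), \tag{3.8}$$

where the product is read as $0$ for $|S|>2s$.

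If $D_*>s$, each term on the left is $O(D_*^2)$. If $D_*\le s$ and $|S|>3s$, each term vanishes by (3.5). In the remaining case, (3.5) gives $|Z-S|\le D_*$ and $-D(Z)\le Z-S\le-D(Z-)$. Then (3.8) follows from Taylor's formula.

*The oscillation term.* Write $D-\mathbb ED=D_1+D_2$, where $D_1$ and $D_2$ are the centred sums over the two halves of the sample. Define $\Omega_1,\Omega_2$ from $D_1,D_2$ as $\Omega$ was defined from $D$, with the same $S$. By (3.6), the function $\mathbb ED$ contributes $O(1)$ to $\mathbb E\,\Omega(\ell+D_*)$.

Let $S'$ be the sum of $g_0(X_i)$ over $n/2+\ell<i\le n$. By Berbee's lemma there is a copy $S''$ of $S'$, independent of the first half, which equals $S'$ outside an event $\mathcal E$ of probability at most $C/\ell$. Outside $\mathcal E$, the variable $S+S''$ is within $\ell+1$ of a function of the first half. By Lemma 3.3, for any interval $I$ of length $h\ge\ell$,

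$$\mathbb P(S\in I,\ \mathcal E^c\mid\text{first half})\le Chn^{-1/2}\log^2n.$$

Cover $[-2s,2s]$ by adjacent intervals of length $h$. Enlarge each by $h$ on both sides, within $[-5s,5s]$. The enlarged intervals have bounded overlap, so by (3.4) and (3.7) the expected squared oscillations of $D_1$ on them add up to at most $Cs\log^2n$. Consequently

$$\mathbb E[\Omega_1(h)^2;\mathcal E^c]\le Chn^{2\varepsilon},\qquad h\ge\ell.$$

Let $h$ run through $4\ell,8\ell,\dots$. By Cauchy–Schwarz, (3.4) and (3.7),

$$\begin{aligned}\mathbb E\,\Omega_1(\ell+D_*)&\le2\,\mathbb E\Big[\sup_{|y|\le5s}|D_1(y)|;\mathcal E\Big]+\mathbb E[\Omega_1(2\ell);\mathcal E^c]+\sum_h\mathbb E[\Omega_1(h);\mathcal E^c,\ D_*>h/4]\\&\le Cn^\varepsilon\big(\ell^{1/2}+(s/\ell)^{1/2}\log n\big).\end{aligned}$$

The same bound holds for $\Omega_2$, by time reversal. So the right side of (3.8) has expectation $O(n^{0.662})$.

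*The main term.* Put $\Phi(x,y)=\rho_0'(y)\,\ell^{-1}\int_0^\ell(g_{y+v}-g_0)(x)\,dv$. By (3.6), $\mathbb E\rho_0'(S)\bar D(S)$ differs from the left side of (3.2) by

$$o(a)\,\mathbb E[|S|(|S|+\ell)]=o(n^{2/3}).$$

Moreover,

$$|\partial_y\Phi(x,y)|\le C\,\mathbf 1\{|y|\le2s\}\big[W(x)+s\ell^{-1}(g_{y+\ell}-g_y)(x)\big].$$

If $T_i\le q$, then $|\Phi(X_i,S)-\Phi(X_i,S^{(i)})|$ is at most

$$Cq\big[W(X_i)+s\ell^{-1}\mathbf 1\{|S^{(i)}|\le3s\}(g_{S^{(i)}+2\ell}-g_{S^{(i)}-\ell})(X_i)\big].$$

This has expectation $O(qs/n)$, because $S^{(i)}$ is independent of $X_i$. If $T_i>q$, the difference is at most $Cs\ell^{-1}q^{-1/6}T_i^{7/6}W(X_i)$. By (3.7), the right side of (3.2) is

$$O(qs+s^2\ell^{-1}q^{-1/6})=O(n^{0.659}).\qquad\square$$

For larger deviations we average over the level $p$. It is essential to take the maximum over $n$ first.

**Lemma 3.5.** *There are functions $R_N$ such that $\mathbb E|\rho_1(Z)-\rho_1(S)|\le R_N(p)$ for both estimators, all $n\in(N/2,N]$ and all $a$ with $n^{1/3}a\in[1/b,b]$, and*

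$$\int_{1/b}^{1-1/b}R_N(p)\,dp\le C\sum_{m\le\lambda}m\beta(m)+CN^{0.65}.$$

**Proof.** The constants in this proof do not depend on $p$. By (3.5),

$$\rho_1(Z)-\rho_1(S)=\int\rho_1'(y)\big[\mathbf 1\{y<S-D(y)\}-\mathbf 1\{y<S\}\big]\,dy.$$

The bracket vanishes unless $y$ lies between $S$ and $S-D(y)$. In that case $|y-S|\le|D(y)|$ and, by (3.6), $|y|\le V_1+Cn^{1/3}$. Let $v$ run through the powers of $2$ in $[N^{1/2+\varepsilon}/2,4\lambda]$. Splitting the integral into the ranges $v/2<|y|\le v$, we get

$$|\rho_1(Z)-\rho_1(S)|\le C\sum_vv\sup_{|y|\le v}|D(y)|\;\mathbf 1\{V_1>v/4\}. \tag{3.9}$$

For a large constant $C_0$, let $H_v(u)$ be the supremum of $|\mu_n(I)|$ over $n\le N$ and intervals $I\subset[u-C_0v/N,u+C_0v/N]$. For the ordinary quantile, $\sup_{|y|\le v}|D(y)|\le H_v(p)$. For the smoothed one, this supremum is at most $\int H_v(F(\xi-at))k(t)\,dt+av$. Since $k$ is bounded, both are at most

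$$H_v(p)+CN^{1/3}\int_{|u-p|\le C_0N^{-1/3}}H_v(u)\,du+CN^{-1/3}v. \tag{3.10}$$

Insert (3.10) in (3.9), and let $R_N(p)$ be the expectation of the result.

With $J=\lceil N/v\rceil$, the integral of (3.10) over $p$ is at most $C(v/N)V_J+CN^{-1/3}v$. Lemma 3.1 gives $\mathbb P(V_1>v/4)\le CN\beta(cv)/v$. With $x=v+(NJ)^{1/2}N^{\varepsilon/2}$ it also gives

$$\mathbb E[V_J;V_1>v/4]\le x\,\mathbb P(V_1>v/4)+\mathbb E[V_J;V_J>x/4]\le CN\beta(cv)\,x/v.$$

Therefore

$$\int R_N(p)\,dp\le C\sum_v\beta(cv)\big[v^2+N^{1+\varepsilon/2}v^{1/2}+N^{2/3}v\big].$$

By monotonicity, the first terms add up to at most $C\sum_{m\le\lambda}m\beta(m)$. By (3.1), the others add up to $O(N^{0.65})$. □

**Lemma 3.6.** *If $\xi$ is regular and $N\beta(c\lambda_N)\to0$, then*

$$\big|n^2\Delta_n(p)-f(\xi)^{-2}(\mathbb ES_1^2-\mathbb ES_0^2)\big|\le2R_N(p)+o(n^{2/3}).$$

**Proof.** Write $n^2(\tilde\xi-\xi)^2=\rho(Z)+\Psi(\tilde\xi)$, where

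$$\Psi(x)=n^2(x-\xi)^2\big[1-\chi(n(F(x)-p)/\lambda)\big].$$

Then $|\Psi'(x)|\le Cn^2|x-\xi|$. We also have $|\hat\xi_{np}-\xi_{np}|\le a=o(\lambda/n)$ and $n|F(\xi_{np})-p|\le V_1$. Hence

$$|\Psi(\hat\xi_{np})-\Psi(\xi_{np})|\le Cn^2a\,|\xi_{np}-\xi|\,\mathbf 1\{V_1>\lambda/2\}.$$

If $V_1\le n/(2b)$, then $n|\xi_{np}-\xi|\le CV_1$. In all cases $|\xi_{np}|^6\le Cn^{-1}\sum_{i\le n}|X_i|^6$. By Hölder's inequality, Lemma 3.1 and (3.1),

$$\mathbb E|\Psi(\hat\xi_{np})-\Psi(\xi_{np})|\le Cna\big[N\beta(c\lambda)+n\,\mathbb P(V_1>n/(2b))^{5/6}\big]=o(n^{2/3}).$$

Put $\tilde\rho(y)=\rho(y)-y^2/f(\xi)^2$. In view of Lemmas 3.4 and 3.5, it remains to show that $\mathbb E\tilde\rho(S_1)-\mathbb E\tilde\rho(S_0)=o(n^{2/3})$. Note that $\tilde\rho'(0)=0$ and $|\tilde\rho''(y)|\le C\min(1,|y|/\lambda)$.

Let $S_t=(1-t)S_0+tS_1$. By (3.2),

$$\frac d{dt}\mathbb E\tilde\rho(S_t)=\mathbb ES_1\;\mathbb E\tilde\rho'(S_t)+\sum_{i\le n}\mathbb E\,e(X_i)\big[\tilde\rho'(S_t)-\tilde\rho'(S_t^{(i)})\big].$$

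The first term is $O(n^{4/3}/\lambda)=O(n^{8/15})$. The bracket is bounded by

$$Cq^{-1/6}T_i^{7/6}+Cq(|S_t^{(i)}|+q)/\lambda.$$

By (R1) and the independence of $S_t^{(i)}$ and $X_i$, the sum is $O(na(q^{-1/6}+qn^{1/2}/\lambda))=o(n^{2/3})$, uniformly in $t\in[0,1]$. □

**Proof of Theorem 2.1.** Choose integers $l_j\uparrow\infty$ with $\sum_mm\,\beta(\max(m,l_j))^{5/3}\le2^{-j}$, and define

$$\bar\beta(m)^{5/3}=m^{-25/12}+\sum_{j\ge1}\beta(\max(m,l_j))^{5/3}.$$

Then $\bar\beta$ is nonincreasing and satisfies (2.1). Also $\bar\beta(m)\ge m^{-5/4}$ and $\beta=o(\bar\beta)$.

Let $m_N$ be the least $m$ with $\bar\beta(m)\le1/N$, and take $\lambda_N=m_N/c$. Then $N^{4/5}\le\lambda_N\le N^{5/6}$ for large $N$, and $N\beta(c\lambda_N)\to0$. By monotonicity, with $N$ running through the powers of $2$,

$$\sum_NN^{-2/3}\sum_{m\le\lambda_N}m\beta(m)\le C\sum_mm\bar\beta(m)\sum_{N>1/\bar\beta(m)}N^{-2/3}\le C\sum_mm\bar\beta(m)^{5/3}<\infty.$$

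By Lemma 3.5, $\sum_NN^{-2/3}R_N$ is integrable. So $R_N(p)=o(N^{2/3})$ for almost every $p\in[1/b,1-1/b]$, and Lemmas 3.2 and 3.6 give (2.2). The exceptional set depends on the bandwidths only through $b$, and we take the union over $b$. □

We also note what the lemmas give under (3.1) alone. With $\lambda_N=N^{5/6}$ we have $N\beta(c\lambda_N)\to0$ and $N^{-2/3}\int R_N\to0$. Consequently, if $M_j\to\infty$ and $N_j\to\infty$ through powers of $2$, then

$$\mathrm{Leb}\Big\{p:\max_{N_j/2<n\le N_j}n^{4/3}|\Delta_n(p)|>M_j^{1/2}\Big\}\to0. \tag{3.11}$$

**Proof of Theorem 2.2.** We insert rare long runs into an i.i.d. uniform sequence. Within a run the observations come from a density with narrow, regularly spaced teeth. The positions of the teeth are parameters, which will be chosen at random.

*Choice of scales.* We may assume $r(m)\to0$, since otherwise we can replace $r(m)$ by $\min(r(m),1/m)$. Put $d_j=r(2^j)-r(2^{j+1})$. The sequence $2^{6j/5}r(2^j)$ is not in $\ell^{5/3}$, and it is the convolution of $2^{6j/5}d_j$ with a summable geometric sequence. So $2^{6j/5}d_j$ is not in $\ell^{5/3}$ either. Choose $\eta_j\to0$ with

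$$\pi_j:=\eta_j2^{-6j/5}\le d_j/2,\qquad \sum\eta_j^{5/3}=\infty.$$

Retain only those $j\ge j_0$ for which $\eta_j\ge1/j$, where $j_0$ is large. The series still diverges. Choose $M_j\to\infty$, with $1\le M_j\le j$, so that $\sum\eta_j^{5/3}M_j^{-8/3}=\infty$ and $N_j=M_j/\pi_j$ is a power of $2$. Put

$$\delta_j=2^j/N_j,\qquad w_j=1/\lfloor2^jN_j^{-2/3}\rfloor,\qquad \tau_j=N_j^{-0.34}.$$

Both $\delta_j$ and $w_j$ are $N_j^{-1/6+o(1)}$, and

$$\delta_jw_j\sim N_j^{-1/3},\qquad \delta_j/w_j\sim(\eta_j/M_j)^{5/3}\to0. \tag{3.12}$$

*The sequence.* Let $\kappa$ be a smooth probability density supported in $[0,1]$, and let $\omega=(\omega_j)$ be a sequence in $[0,1]$. Let $G_0$ be the uniform d.f. on $[0,1]$. Let $G_j$ be the d.f. on $[0,1]$ with density

$$x+\frac{w_j}{2\tau_j}\sum_{l\in\mathbb Z}\kappa\Big(\frac{x-w_j(l+\omega_j)}{\tau_j}\Big).$$

The intervals $w_j(l+\omega_j)+[0,\tau_j]$, $l\in\mathbb Z$, are its teeth. Uniformly in $x\in[0,1]$ and $\omega_j$, we have $G_j(x)=(x+x^2)/2+O(w_j)$.

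Independently for all retained $j$ and all $t\in\mathbb Z$, declare $\{t,\dots,t+2^j-1\}$ a *run of type $j$* with probability $2^{-j}\pi_j$. Given the runs, let the $X_i$ be independent. The d.f. of $X_i$ is $G_j$ if $j$ is the largest type of a run containing $i$, and $G_0$ if there is no such run.

This sequence is stationary and has no ties. Resampling the runs that start at times $t\le0$ gives a copy of $(X_i)_{i\ge m}$ independent of the past. The copy can be taken equal to the original unless one of these runs, old or new, reaches time $m$. Hence

$$\beta(m)\le2\sum_{2^j>m}\pi_j. \tag{3.13}$$

This is at most $r(m)$ and is $o(m^{-6/5})$.

The marginal $F$ is a mixture of the $G_j$. The weights do not depend on $\omega$ and are at most $\pi_j$ for $j\ne0$. Since $\sum\pi_j\tau_j^{-2}<\infty$, the density $f$ is $C^1$ on $[0,1]$, and $|f-1|\le1/10$ if $j_0$ is large. So (A)(i) holds for every $\omega$. Considering $x\le1/2$ and $x\ge1/2$ separately, we see that $F(x)>(x+x^2)/2$ on $(0,1)$. Thus

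$$\gamma:=\frac{p-(\xi+\xi^2)/2}{f(\xi)}>0.$$

Let $\xi^{(j)},\gamma^{(j)}$ be the values of $\xi,\gamma$ when every $G_i$ with $i\ge j$ is replaced by $G_0$ in the mixture. They depend only on $p$ and $(\omega_i)_{i<j}$. Moreover $\xi^{(j)}-\xi=o(\delta_j)$ and $\gamma^{(j)}\to\gamma$.

*Random choice of the teeth.* Under a probability $\mathbf P$, let $p$, the $\omega_j$ and further variables $\omega_j'$ be independent and uniform on $[0,1]$. Let $\omega^j$ be $\omega$ with $\omega_j$ replaced by $\omega_j'$.

Let $A_j$ be the event that, for the parameter $\omega$, some tooth of type $j$ has its left endpoint in

$$\xi^{(j)}+\tfrac32\gamma^{(j)}\delta_j+[0,\delta_j/M_j].$$

Let $B_j$ be the event that, for the parameter $\omega^j$, no tooth of type $j$ comes within $(\delta_jw_j)^{1/2}$ of $\xi^{(j)}$, and

$$\max_{N_j/2<n\le N_j}n^{4/3}|\Delta_n(p,\omega^j)|\le M_j^{1/2}.$$

Given $(p,\omega^j)$, the event $A_j$ has the constant probability $\delta_j/(M_jw_j)$. So $A_j$ is independent of $B_j$, the $A_j$ are mutually independent, and $\sum\mathbf P(A_j)=\infty$ by (3.12). Since $\omega^j$ has the law of $\omega$, (3.11), (3.12) and bounded convergence give $\mathbf P(B_j)\to1$.

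After division by $\sum_{j\le m}\mathbf P(A_j)$, the sum $\sum_{j\le m}\mathbf 1_{A_j}$ therefore tends to $1$ in probability, while $\sum_{j\le m}\mathbf 1_{A_j\setminus B_j}$ tends to $0$ in mean. Hence, almost surely, $A_j\cap B_j$ occurs infinitely often. Fix such an outcome, and let $j\to\infty$ along these indices.

*Choice of the sample size.* Let $z$ be the left endpoint supplied by $A_j$. Put $\zeta=(1+K(0))/2$, so that $K(0)<\zeta<1$. The solution $\delta^*$ of

$$(1-\delta^*)F(z)+\delta^*\big(G_j(z)+\zeta w_j/2\big)=p \tag{3.14}$$

satisfies $\delta^*\sim\frac32\delta_j$. Take $n=\lfloor2^j/\delta^*\rfloor$ and $\delta=2^j/n$. Then $n\in(N_j/2,N_j]$, $\delta=\delta^*+O(1/n)$, $z-\xi\sim\gamma\delta$ and $a=o(\delta)$.

*Comparison of $\omega$ and $\omega^j$.* Put

$$\Xi=(\hat\xi_{np}-\xi_{np})(\hat\xi_{np}+\xi_{np}-2\xi),$$

where $\xi$ is the quantile for the parameter $\omega$. The quantile for $\omega^j$ differs from it by $O(\pi_jw_j)$. Hence

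$$\Delta_n(p,\omega)-\Delta_n(p,\omega^j)=\mathbb E_\omega\Xi-\mathbb E_{\omega^j}\Xi+o(a\pi_j). \tag{3.15}$$

Let $\nu$ be the number of runs of type $j$ that meet $\{1,\dots,n\}$. It is binomial, with $\mathbb E\nu\sim\pi_j/\delta\to0$. The event $\{\nu=0\}$ contributes equally to the two expectations.

Let $F_n^0$ be the empirical d.f. of the sequence built without runs of type $j$, coupled to agree with ours outside those runs. It is independent of those runs. That sequence also satisfies (3.13), and its marginal is within $2\pi_j$ of $F$. So (3.4) gives $\mathbb E\|F_n^0-F\|=O(n^{-1/2}\log n)=o(a)$. For both parameters,

$$|\Xi|\le Ca\big(a+\nu\delta+\|F_n^0-F\|\big). \tag{3.16}$$

It follows that the cases $\nu\ge2$, and those with a run of type $j$ only partly inside the sample, contribute $o(a\pi_j)$.

There remains the case of a single run of type $j$, lying inside the sample. Its probability is $(1+o(1))\pi_j/\delta$. Condition on its position. By (3.16), $\Xi/(a\delta)$ is uniformly integrable. With probability tending to $1$, no run of larger type meets this run. Applying (3.4) to the whole sample and to the run, we get

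$$\|F_n-H\|=o_P(a),\qquad H=(1-\delta)F+\delta G_j,$$

uniformly in the position. Here $G_j$ is taken with the parameter under consideration.

For the parameter $\omega$, put $L=\delta w_j/(2a)$. By (3.12), $L$ is bounded away from $0$ and $\infty$. Since $\tau_j=o(a)$ and $a=o(w_j)$, (3.14) gives, for fixed $t\ne0$,

$$\begin{aligned}a^{-1}(F_n(z+at)-p)&=f(\xi)t+L(\mathbf 1\{t>0\}-\zeta)+o_P(1),\\ a^{-1}(\widehat F_n(z+at)-p)&=f(\xi)t+L(K(t)-\zeta)+o_P(1).\end{aligned} \tag{3.17}$$

Thus $\xi_{np}=z+o_P(a)$. Since $K(0)<\zeta$, there is a fixed $t_0>0$ such that $\hat\xi_{np}>z+t_0a$ with probability tending to $1$. The conditional expectation of $\Xi$ is therefore eventually at least $t_0\gamma a\delta$.

For the parameter $\omega^j$, the $p$-quantile $z'$ of $H$ is within $O(\delta)$ of $\xi$. By $B_j$, its distance from the teeth of type $j$ is of larger order than $\delta$. So (3.17) holds with $z'$ in place of $z$ and with $L=0$. Both estimators are $z'+o_P(a)$, and the conditional expectation of $\Xi$ is $o(a\delta)$.

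It follows that (3.15) is eventually at least $t_0\gamma a\pi_j/2$. Since $N_j\pi_j=M_j$ and $B_j$ occurs, there is a $c_1>0$ such that

$$n^{4/3}\Delta_n(p,\omega)\ge c_1M_j-M_j^{1/2}\to\infty.$$

By Fubini's theorem, (2.3) holds for almost every choice of $\omega$. □

**Proof of Corollary 2.3.** Condition (1.2) implies $\beta(m)=O(m^{-6})$. Hence $\mathbb ES_0^2=n\sigma^2(\xi)+O(1)$. Also $\mathbb ES_0^4=O(n^2)$, by the fourth moment bound for bounded sequences with $\sum\varphi(m)^{1/2}<\infty$ (Billingsley, 1968, Section 20).

Take $p$ and $\lambda$ as in the proof of Theorem 2.1. Since $|\tilde\rho(y)|\le C(|y|^3/n+y^4/\lambda^2)$, we have $\mathbb E|\tilde\rho(S_0)|=O(n^{1/2})$. By Hölder's inequality and Lemma 3.1,

$$\mathbb E\Psi(\xi_{np})\le Cn^2\,\mathbb P(V_1>\lambda)^{2/3}=o(1).$$

Lemmas 3.4 and 3.5 now give

$$\mathbb E(\xi_{np}-\xi)^2=\frac{\sigma^2(\xi)}{nf(\xi)^2}+o(n^{-4/3}). \tag{3.18}$$

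These mean squared errors are positive for every $n$, so $i(n)\to\infty$. Apply (3.18) at the sample sizes $n$, $i(n)$ and $i(n)-1$. We obtain $i(n)\sim n$, and then

$$\frac1{i(n)}-\frac1n=\frac{f(\xi)^2}{\sigma^2(\xi)}\Delta_n(p)+o(n^{-4/3}).$$

The assertion follows from (2.2). □

## References

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika* **68**, 326–328.

Berbee, H.C.P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

Chen, S.X. and C.Y. Tang (2005). Nonparametric inference of value-at-risk for dependent financial returns. *J. Financial Econometrics* **3**, 227–255.

Degenhardt, H.J.A., M.L. Puri, S. Sun and M.C.A. van Zuijlen (1996). Characterization of weak convergence for smoothed empirical and quantile processes under φ-mixing. *J. Statist. Plann. Inference* **53**, 285–295.

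Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. *Statistica Neerlandica* **37**, 73–83.

Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. *Ann. Statist.* **12**, 261–268.

Goldstein, S. (1979). Maximal coupling. *Z. Wahr. Verw. Gebiete* **46**, 193–204.

Ibragimov, I.A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7**, 349–382.

Nadaraya, E.A. (1964). Some new estimates for distribution functions. *Theory Probab. Appl.* **9**, 497–500.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

Sun, S. and W. Zhu (2021). Some asymptotic properties between smooth empirical and quantile processes for dependent random variables. *Teor. Veroyatnost. i Primenen.* **66**, 565–580.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* **107**, 467–492.
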